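\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ps}{\mathbin{\|}}
\allowdisplaybreaks

\begin{document}

\title{Private Read Update Write (PRUW) With Many Submodels: Every Interactive Scheme Has Asymptotic Cost at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a converse for private read update write (PRUW) that places no restriction on the structure of the scheme. The scheme may be nonlinear, use any number of rounds, reuse masks, upload what it has downloaded, and have unlimited storage and correlated randomness. We require only zero error and perfect privacy of the sequence of submodel indices against each single database. Let $C_R(n)$ and $C_W(n)$ be the normalized download from and upload to database $n$, queries included. For schemes of bounded cost, as the number of submodels grows,
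\[
\sum_{n}\frac{C_R(n)\,C_W(n)}{C_R(n)+C_W(n)}\geq 1-o(1).
\]
Hence, the total cost is at least $4-o(1)$ for any number of databases. Known schemes approach $4$ for arbitrary heterogeneous storage constraints as the total storage grows, so the constant is optimal. If the users share an unlimited secret key and storage and submodel length are unconstrained, the inequality describes the exact asymptotic cost region for every number of databases.
\end{abstract}

\section{Introduction}

In private read update write (PRUW), a model made of $M$ submodels is kept by $N$ non-colluding databases. Users arrive one at a time, and each retrieves one submodel and changes it without any database learning which one. The problem arises in federated submodel learning (FSL) \cite{dropout,hetero,journal}. It is also a form of multi-server oblivious RAM (ORAM) in which the servers may compute \cite{km}. Without privacy, a user communicates twice the size of a submodel. With privacy, the scheme of Jia and Jafar \cite{dropout} approaches four times this size as $N$ grows. Vithana and Ulukus \cite{hetero} adapt it to databases with arbitrary storage constraints, and their cost also tends to $4$ as the total storage grows. The factor of two between $2$ and $4$ is left open in \cite{dropout}.

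The available converses concern other models. The costs of reading and updating coded storage without index privacy are determined in \cite{rdcds,partial}, and \cite{rdcds} names the private case as open. In private information retrieval (PIR) \cite{chor}, the storage--download tradeoffs of \cite{chan,coded} have the same form as our bound, but they assume a fixed linear code and queries independent of the storage. A PRUW user can instead keep secrets in the databases, adapt its queries to them, and move data between databases. The ORAM bounds of \cite{ln,lsy} allow such users, but count the memory accesses of servers that do not compute. The bound of \cite{abraham} allows PIR operations on uncoded blocks, and gives only a constant order when the servers process their whole storage. We know of no published bound above $2$ for unrestricted schemes.

In this paper, we show that $4$ is the right constant when $M$ is large. More precisely, each database contributes at most half the harmonic mean of its own upload and download, and these contributions must add up to one submodel. It follows that the scheme of \cite{hetero} is within a factor $1+O(1/p)$ of the best interactive scheme for every storage profile of total normalized size $p>4$. We also give a stronger bound for a fixed number of databases when the updates are private and the initial state has finite entropy, and a matching scheme for users who share an unlimited key.

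The proof examines the transcripts on many time scales. A database cannot know how long it takes before a submodel is read again, so we may choose this delay at a scale on which the entropies of its transcript do not change. Playing time scales against each other comes from \cite{pd,ln}. At the chosen scale, we erase random parts of the transcripts and differentiate in the erasure probability, as in the area theorem \cite{exit}. The main step compares the joint transcript with the individual ones by simulating the next sessions of each database several times. This uses the copying device of Zhang and Yeung \cite{zy}, and the idea that conditioning on samples removes correlation \cite{rt,austin}.

\section{Problem Formulation}

The submodels $W_1,\dotsc,W_M$ take values in $\Fq^L$. Entropies are in $q$-ary units, and $[b]=\{1,\dotsc,b\}$. The initial state $\Omega=(W_{1:M}^{[0]},S_{1:N}^{[0]},\Xi)$ consists of the model, the contents of the databases, and a key $\Xi$ known to all users. Its distribution is arbitrary and its entropy may be infinite, so $S_n^{[0]}$ may include private or correlated random tapes. In \cite{hetero} there is no key, and the storage satisfies $H(S_n^{[t]})\leq\mu(n)ML$ with $\mu(n)\leq1$. We impose these conditions only where stated.

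In session $t=1,2,\dotsc$, a new user holds an index $\theta^{[t]}$, an update $\Delta^{[t]}\in\Fq^L$, the key, and fresh private randomness. The session has an arbitrary fixed number of rounds. In each round, the user sends every database a message that depends on what the user holds and has received. Database $n$ answers with a function of $S_n^{[0]}$ and of all messages it has ever received. These functions and the number of rounds may depend on $t$. Messages are strings over $\Fq$. Given the earlier messages on the same link in the same session, the possible values of a message form a prefix-free set; fixed lengths, including zero, are a special case. We write $X_n^{[t]}$ for all messages to and from database $n$ in session $t$, and $X^{[t]}=X_{1:N}^{[t]}$.

The index sequence is arbitrary and deterministic. The updates are i.i.d.\ uniform, and independent of $\Omega$ and of the private randomness. Giving the user its update before it reads only strengthens the converse.

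\emph{Correctness:} Session $t$ adds $\Delta^{[t]}$ to submodel $\theta^{[t]}$ and leaves the others unchanged, which defines $W_{1:M}^{[t]}$. User $t$ must output $W_{\theta^{[t]}}^{[t-1]}$ with probability one.

\emph{Privacy of the submodel indices:} For each $n$, the distribution of $(S_n^{[0]},X_n^{[1]},X_n^{[2]},\dotsc)$ is the same for all index sequences. As in \cite{dropout,journal}, this protects the whole sequence and not only the current index.

\emph{Privacy of the values of updates:} For each $n$, $t$ and index sequence, $I(\Delta^{[1:t]};X_n^{[1:t]})=0$.

A \emph{scheme} always satisfies the first two conditions. The third is assumed only where stated. The reading cost of database $n$ is
\begin{align}
C_R(n)=\limsup_{t\to\infty}\frac{1}{tL}\,\E[\text{number of symbols sent by database $n$ in sessions $1,\dotsc,t$}].
\end{align}
Its writing cost $C_W(n)$ counts in the same way all symbols that it receives, including queries. By privacy, neither depends on the index sequence. We set $C_R=\sum_nC_R(n)$, $C_W=\sum_nC_W(n)$ and $C_T=C_R+C_W$. For $a,b\geq0$, let
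\begin{align}\label{par}
a\ps b=\frac{ab}{a+b}=\min_{0\leq s\leq1}\left(s^2a+(1-s)^2b\right),
\end{align}
with $0\ps0=0$. The second form shows that $a\ps b$ is superadditive, and that it is nondecreasing and $1$-Lipschitz in each argument.

\section{Main Result}

\begin{theorem}\label{thm1}
For every $\epsilon\in(0,1)$ and $c<\infty$, there is an $M_0(\epsilon,c)$ such that every scheme with $M\geq M_0$ and $C_T\leq c$ satisfies
\begin{align}\label{main}
\sum_{n=1}^N C_R(n)\ps C_W(n)\geq1-\epsilon.
\end{align}
Consequently, $\frac{1}{C_R}+\frac{1}{C_W}\leq\frac{1}{1-\epsilon}$ and $C_T\geq4(1-\epsilon)$.
\end{theorem}

The threshold $M_0$ does not depend on $N$, $L$, $q$, the storage or the number of rounds. Taking $c=4$ shows that $C_T\geq4(1-\epsilon)$ for all schemes with $M\geq M_0(\epsilon,4)$.

\begin{theorem}\label{thm2}
The threshold $M_0(\epsilon,c)$ can be chosen so that the following also holds. If a scheme with $M\geq M_0$ and $C_T\leq c$ keeps the updates private and has $H(\Omega)<\infty$, then
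\begin{align}\label{second}
C_R\ps\big(C_W-C_W(j)\big)\geq1-\epsilon,\qquad j\in[N].
\end{align}
Consequently, $N\geq2$ and $C_T\geq(1-\epsilon)\big(1+\sqrt{N/(N-1)}\big)^2$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $D_n,U_n\geq0$ satisfy $\sum_{n=1}^ND_n\ps U_n\geq1$. Suppose that the users may share an unlimited key and that the storage is unconstrained. For all $M$, $q$ and $\epsilon>0$, there are an $L$ and a scheme with $C_R(n)\leq D_n+\epsilon$ and $C_W(n)\leq U_n+\epsilon$ for all $n$. The scheme also hides the updates and the model.
\end{theorem}

Theorems~\ref{thm1} and~\ref{thm3} determine the asymptotic cost region of the keyed model for every $N\geq1$. For the model of \cite{hetero}, take the infimum of $C_T$ over $L$, $q$ and all schemes without a key that meet the storage constraints and hide the updates and the model. Let $C^*(\mu)$ be its lower limit as $M\to\infty$.

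\begin{corollary}\label{cor1}
For all storage constraints $\mu(n)\leq1$ with $p=\sum_n\mu(n)>4$,
\begin{align}
4<\Big(1+\sqrt{N/(N-1)}\Big)^2\leq C^*(\mu)\leq4+\frac{12}{p-4}.
\end{align}
\end{corollary}

\begin{corollary}\label{cor2}
For every $\epsilon\in(0,1)$ and $c<\infty$, there is a $\mu_0>0$ such that Theorems~\ref{thm1} and~\ref{thm2}, with a larger threshold, remain true when each user may pass a private memory of $\mu_0ML$ symbols to the next user for free. In particular, databases that together hold at most $\mu_0ML$ symbols between sessions can be left out of $N$ and of all the costs in these theorems.
\end{corollary}

\begin{remark}
The whole curve $1/C_R+1/C_W=1$ is approached without a key as $N\to\infty$. Indeed, \cite[Theorem~1]{dropout}, with no collusion or dropouts and $\mu(n)=1$, achieves $(C_R,C_W)=\big(\frac{N}{N-X-1},\frac{N}{X-1}\big)$ as $L\to\infty$, for every integer $2\leq X\leq N-2$.
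\end{remark}

\begin{remark}
Two consequences concern heterogeneous systems. First, by \eqref{main}, a link contributes little unless it is fast in both directions. Second, by Corollary~\ref{cor2}, many tiny databases cannot replace a few large ones. In the model of \cite{hetero}, two large databases and any number of others of vanishing total normalized size have asymptotic cost at least $3+2\sqrt2>5.8$. Corollary~\ref{cor2} also covers perfectly secure multi-server ORAM with read-then-write accesses, arbitrary server computation and $o(M)$ blocks of client memory.
\end{remark}

\begin{remark}
Some lower bound on $M$ is needed in Theorem~\ref{thm1}, since $M=1$ allows cost $2$. Our $M_0$ comes from Ramsey's theorem and compactness, and we give no useful estimate of it. We do not determine $C^*(\mu)$ exactly for a fixed profile, and we do not treat nonzero error or leakage. The scheme of Theorem~\ref{thm3} has exponentially long submodels and does not satisfy $\mu(n)\leq1$.
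\end{remark}

\section{Proof of the Converse}

Throughout this section, $C_T\leq c$. The proof leads to Lemma~\ref{limit}, a differential inequality between the entropies of randomly erased transcripts. Both theorems follow by integrating it.

\subsection{Time Averaged Entropies}

Fix a free ultrafilter on the positive integers. For a nonnegative sequence $(a_\tau)_{\tau\geq0}$ with bounded Ces\`aro means, let $\langle a_\tau\rangle$ be the limit of the Abel means $\frac1j\sum_\tau(1-\frac1j)^\tau a_\tau$ along it. This average is additive, monotone and shift invariant, and it is at most the upper limit of the Ces\`aro means. By summation by parts, $\langle a_\tau\rangle\geq\langle b_\tau\rangle$ whenever the partial sums of $a_\tau-b_\tau$ are bounded below.

Let $V_n^\tau=(S_n^{[0]},X_n^{[1:\tau]})$ and $V^\tau=(\Omega,X^{[1:\tau]})$. For a finite set $A$ of positive integers, let $X^{\tau+A}=(X^{[\tau+t]})_{t\in A}$, and define
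\begin{align}
h_n(A)=\frac1L\big\langle H(X_n^{\tau+A}|V_n^\tau)\big\rangle,\qquad
h^k(A)=\frac1L\big\langle H(X^{\tau+A}|V^\tau)\big\rangle.
\end{align}
Here $k\leq M$, and $h^k$ is computed for the index sequence $1,\dotsc,k,1,\dotsc,k,\dotsc$. By privacy, $h_n$ does not depend on the index sequence. Let $h_\Sigma=\sum_nh_n$. For a set function $h$, commas denote unions, $h(A|A')=h(A,A')-h(A')$, and $h(A;A''|A')=h(A|A')-h(A|A',A'')$.

We call $h$ \emph{regular} if it is nondecreasing and submodular, $h(\emptyset)=0$, $h(\{t\})\leq c$ for all $t$, and
\begin{align}\label{reset}
h(a+A\,|\,[a])=h(A)\quad\text{for all $a$ and $A$}.
\end{align}
The functions $h^k$, $h_n$, and sums of $h_n$ over sets of databases are regular; \eqref{reset} follows from shift invariance. Put $u_n=h_n(\{1\})$ and $w_k=h^k(\{1\})$. Answers are deterministic given the past of the database, and conditioning reduces entropy. Therefore,
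\begin{align}\label{basic}
u_n\leq C_W(n),\qquad h^k(A|A')\leq h_\Sigma(A|A').
\end{align}
For an interval $i$ and a set $I$, we write $I_{<i}$ and $I_{>i}$ for the parts of $I$ before and after $i$.

\subsection{An Inequality for Reading What Was Written}

\begin{lemma}\label{two}
Let $I$ and $I'$ be consecutive intervals of length $k\leq M$, and partition $I$ into intervals $i$, called atoms. Let $A$ lie before $I$, let $F$ be any finite set, and let $r$ be a positive integer. Then,
\begin{align}\label{twoeq}
k+h^k(I'|A,I)-kw_k-h^k(I;F|A)\leq\sum_n\min\{kC_R(n),\,h_n(I'|A,I)-ku_n\}+\frac{ck}{r}+r\gamma,
\end{align}
where
\begin{align}\label{gamma}
\gamma=\sum_ih_\Sigma(i;I_{>i}|A,I_{<i},F)+\sum_ih_\Sigma(i;I'|A,I\setminus i).
\end{align}
\end{lemma}

\begin{IEEEproof}
We use the index sequence of period $k$.

\emph{1) What a session determines.} For session $t$, let $\rho$ be the update and private randomness of its user. Let $\Pi$ consist of $\Omega$ and the updates and private randomness of all earlier users. The event that the session begins with given messages is the intersection of a condition on $(\Xi,\rho)$ and a condition on $\Pi$. Hence, $\rho$ and $\Pi$ are independent given $\Xi$ and any initial part of $X^{[t]}$. This has two consequences.
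\begin{itemize}
\item[(i)] Given $\Xi$ and the earlier messages of the session, the user's next message is independent of $\Pi$.
\item[(ii)] A function of $(\Xi,\rho,X^{[t]})$ that is also a function of $(\Pi,X^{[t]})$ is a function of $(\Xi,X^{[t]})$.
\end{itemize}
Let $\Gamma_t=W^{[t]}_{\theta^{[t]}}$. It is the output of session $t+k$, so by (ii) it is a function of $(\Xi,X^{[t+k]})$. That pair is determined by $V^t$ and the variables of later users, and these variables are independent of $(V^t,\Gamma_t)$. Thus, $\Gamma_t$ is a function of $V^t$. User $t$ also knows $\Gamma_t$, so by (ii) it is a function of $(\Xi,X^{[t]})$.

Now fix $\tau$ and set
\begin{align*}
\Psi=(V^\tau,X^{\tau+A}),\quad G=X^{\tau+I},\quad Z=X^{\tau+I'},\quad \Theta=X^{\tau+F},\quad V=V^{\tau+\max I}.
\end{align*}
A subscript $n$ denotes the same variable formed from $V_n$ and $X_n$. The vector $\Gamma=(\Gamma_t)_{t\in\tau+I}$ is a function of $(\Psi,G)$ and also of $(\Psi,Z)$. Since the updates are uniform, $H(\Gamma|\Psi)=kL$.

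\emph{2) Simulated sessions.} Using fresh randomness, independently for each $n$, draw $r$ independent samples from the conditional distribution of $Z_n$ given $(\Psi_n,G_n)$. Call their collection $Y_n$, call the first one $\tilde Z_n$, and let $Y=Y_{1:N}$. Given $(\Psi_n,G_n)$, the samples and $Z_n$ are i.i.d. The information that each adds about $G_n$, given $\Psi_n$ and the earlier ones, is therefore nonincreasing. The first $r$ of these terms sum to at most $H(G_n|\Psi_n)$, so
\begin{align}\label{pin}
H(Z_n|\Psi_n,Y_n)-H(Z_n|\Psi_n,G_n)=I(G_n;Z_n|\Psi_n,Y_n)\leq\frac1rH(G_n|\Psi_n).
\end{align}

\emph{3) Upper bound on $H(Z|\Psi,Y)$.} Let $a_n$ be the sum, over the answers in $Z_n$, of the entropy of the answer given $(\Psi_n,Y_n)$ and the earlier part of $Z_n$. Expand $H(Z|\Psi,Y)$ and $H(Z|V)$ message by message. By (i), a message of a user contributes equally to both. An answer contributes nothing to the second. Hence,
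\begin{align*}
H(Z|\Psi,Y)-H(Z|V)\leq\sum_na_n.
\end{align*}
We have $a_n\leq d_n$, the expected length of the answers in $Z_n$. We also have $a_n\leq H(Z_n|\Psi_n,Y_n)-H(Z_n|V_n)$. Indeed, $(\Psi_n,Y_n)$ is generated from $V_n$ and fresh randomness, so each message received by database $n$ contributes at least as much to the first entropy as to the second. With \eqref{pin},
\begin{align}\label{up}
H(Z|\Psi,Y)-H(Z|V)\leq\sum_n\Big(\min\{d_n,\,H(Z_n|\Psi_n,G_n)-H(Z_n|V_n)\}+\frac1rH(G_n|\Psi_n)\Big).
\end{align}

\emph{4) Lower bound on $H(Z|\Psi,Y)$.} Given $\Psi$, both $G$ and $Z$ determine $\Gamma$. Hence,
\begin{align}
H(Z|\Psi,Y)-H(Z|\Psi,G)&=I(G;Z|\Psi,Y)\geq H(\Gamma|\Psi,Y)\geq kL-I(G;Y|\Psi)\nonumber\\
&\geq kL-I(G;\Theta|\Psi)-I(G;Y|\Psi,\Theta).\label{low}
\end{align}
All samples are independent given $(\Psi,G,\Theta)$, and those of database $n$ depend only on $(\Psi_n,G_n)$. Therefore,
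\begin{align}\label{split}
I(G;Y|\Psi,\Theta)\leq r\sum_n\big(H(\tilde Z_n|\Psi_n,\Theta_n)-H(\tilde Z_n|\Psi_n,G_n)\big)=r\sum_nI(G_n;\tilde Z_n|\Psi_n,\Theta_n).
\end{align}
Fix $n$ and omit it. Let $G_i$ be the part of $G$ in atom $i$, and $G_{-i}$ the rest. By the chain rule,
\begin{align}
I(G;\tilde Z|\Psi,\Theta)&\leq\sum_iI(G_i;G_{>i},\tilde Z|\Psi,\Theta,G_{<i})\nonumber\\
&\leq\sum_i\big(I(G_i;G_{>i}|\Psi,\Theta,G_{<i})+I(G_i;Z|\Psi,G_{-i})\big).\label{uncopy}
\end{align}
The second step uses $I(G_i;\tilde Z|\Psi,\Theta,G_{-i})\leq H(\tilde Z|\Psi,G_{-i})-H(\tilde Z|\Psi,G)$, and the fact that $(\Psi,G,\tilde Z)$ has the distribution of $(\Psi,G,Z)$. Combining \eqref{up}--\eqref{uncopy} eliminates all simulated variables. Averaging over $\tau$ gives \eqref{twoeq}, since the average of a minimum is at most the minimum of the averages.
\end{IEEEproof}

We next sum \eqref{twoeq} over a longer interval and bound the two parts of $\gamma$.

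\begin{lemma}\label{cell}
Let $\delta,r\geq1$ and $K\geq2$ be integers, let $k_l=K^l\delta$, and assume $k_K\leq M$. Let $B$ be an interval whose length $m$ is a multiple of $k_K$, let $A$ lie before $B$, and let $F$ lie after $B$. Split $B$ into atoms of length $\delta$, let $Q$ contain each atom independently with probability $1/2$, and put
\begin{align}
\kappa=\frac1m\Big(\E\,h_\Sigma(Q|A,F)-\frac12h_\Sigma(B|A,F)\Big).
\end{align}
Then $\kappa\geq0$, and there are $e_1,\dotsc,e_K\geq0$ with $\sum_le_l\leq2c$ such that, for each $l\in[K]$ and $k=k_l$,
\begin{align}\label{celleq}
1+\frac{h^k(B|A,F)}{m}-w_k\leq\sum_n\min\Big\{C_R(n),\frac{h_n(B|A)}{m}-u_n\Big\}+\frac cr+re_l+4rK^K\kappa+\frac{(c+1)k}{m}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Split $B$ into intervals of length $k$, called level $l$ blocks, and let $I_1$ be the first. Apply Lemma~\ref{two} to every pair $I,I'$ of consecutive blocks, with $A\cup B_{<I}$ in place of $A$. By the chain rule, the left sides sum to at least
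\begin{align*}
(m-k)+\big(h^k(B|A)-ck\big)-mw_k-h^k(B;F|A)=m+h^k(B|A,F)-mw_k-(c+1)k.
\end{align*}
Since $h_n(I_1|A)\geq ku_n$, the minima for database $n$ sum to at most $\min\{mC_R(n),h_n(B|A)-mu_n\}$. It remains to add up the two sums in \eqref{gamma}.

For the first, write $\bar h=h_\Sigma(\cdot|A,F)$. For an atom $i'$, let $\xi(i')=\E\,\bar h(i'|Q_{<i'})-\bar h(i'|B_{<i'})\geq0$. The chain rule gives $\sum_{i'}\xi(i')=2m\kappa$, so $\kappa\geq0$. An atom $i$ before $i'$ is missing from $Q$ with probability $1/2$. By submodularity,
\begin{align*}
\bar h(i;i'|B_{<i'}\setminus i)=\bar h(i'|B_{<i'}\setminus i)-\bar h(i'|B_{<i'})\leq2\xi(i').
\end{align*}
The term $\bar h(i;I_{>i}|B_{<i})$ is the sum of the left side over the atoms $i'$ in $I_{>i}$. A block has at most $K^K$ atoms, so the first sums total at most $4K^Km\kappa$.

Define $me_l$ as the total of the second sums at level $l$. Fix an atom $i$, and call the level $l$ block that follows the one containing $i$ its level $l$ successor. The term of $i$ at level $l$, if present, is the increase across this successor of the nondecreasing function
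\begin{align*}
t\mapsto h_\Sigma\big(i;(\max i,t]\,\big|\,A,B_{<i}\big)\in[0,c\delta].
\end{align*}
Call $l$ exceptional for $i$ if $i$ lies in the last level $l-1$ block of its level $l$ block, where level $0$ blocks are atoms. If $l$ is not exceptional, all successors of lower levels lie inside the level $l$ block containing $i$. Thus, the successors of the nonexceptional levels are disjoint, and their terms sum to at most $c\delta$. Each level is exceptional for a fraction $1/K$ of the atoms. Hence, $\sum_le_l\leq c+K(c/K)=2c$.
\end{IEEEproof}

\subsection{Random Erasures}

Let $h$ be regular and let $a$ divide $b$. Split $[b]$ into intervals of length $a$, and let $R$ contain each of them independently with probability $x$. Define
\begin{align}
f_{a,b}(x)=f^h_{a,b}(x)=\frac1b\,\E\,h(R).
\end{align}
We use a standard fact about submodular functions \cite{ccpv}. If $R$ contains each member $B$ of a family of disjoint sets independently with probability $x$, and $S$ is independent of $R$, then
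\begin{align}\label{russo}
\frac{d}{dx}\E\,h(R,S)=\sum_B\E\,h(B|R\setminus B,S).
\end{align}
By submodularity, this is nonincreasing in $x$. In particular, $f_{a,b}$ is concave, nondecreasing and $c$-Lipschitz, with $f_{a,b}(0)=0$ and $f_{a,b}(1)=h(\{1\})$.

Now let $b$ divide $\Lambda$, and split $[\Lambda]$ into intervals of length $b$. Suppose that each of them independently draws a density in $[0,1]$ with mean $\bar x$, and then keeps its subintervals of length $a$ independently with that density. The resulting set $R$ satisfies
\begin{align}\label{sandwich}
f_{b,\Lambda}(\bar x)\leq\frac1\Lambda\,\E\,h(R)\leq f_{a,\Lambda}(\bar x).
\end{align}
To see this, change the densities one at a time. By concavity, replacing a density by the constant $\bar x$ cannot decrease the expectation, and replacing it by a $\{0,1\}$-valued density of the same mean cannot increase it.

We now choose the sets of Lemma~\ref{cell} at random. Take lengths $\delta,m,\lambda,\Lambda$, each dividing the next, and $0<\eta\leq1/2$. Split $[\Lambda]$ into \emph{windows} of length $\lambda$ and \emph{cells} of length $m$. Independently, let $R_1$ contain each cell with probability $x$, let $R_2$ contain each window with probability $\eta$, and let $B$ be a uniformly random cell. Let $P$ be the window containing $B$, and put
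\begin{align}\label{env}
A=(R_1\cup R_2)_{<P}\cup P_{<B},\qquad F=(R_1)_{>B}\cup(R_2)_{>P}.
\end{align}
Note that $A\cup F=(R_1\setminus B)\cup(R_2\setminus P)\cup P_{<B}$. Let $Q\subseteq B$ be as in Lemma~\ref{cell}.

\begin{lemma}\label{erase}
Let $\eta\leq x<1$ and $x_j=x+j\eta(1-x)$. Every regular $h$ satisfies
\begin{align}
\frac{\eta}{m}\,\E\,h(B|A)&\leq f_{m,\Lambda}(x_1)-(1-\eta)f_{m,\lambda}(x),\label{ea}\\
\frac{\eta(1-x)}{m}\,\E\,h(B|A,F)&\geq f_{\lambda,\Lambda}(x_2)-f_{m,\Lambda}(x_1),\label{eb}\\
\frac{\eta}{m}\,\E\,h(Q|A,F)&\leq f_{\delta,\Lambda}(x-\eta/2)-f_{m,\Lambda}(x-\eta).\label{ec}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $R=R_1\cup R_2$, and let $\Phi(y)$ be the value of $\E\,h(R)/\Lambda$ when windows are kept with probability $y$. By \eqref{sandwich}, $\Phi(\eta)\leq f_{m,\Lambda}(x_1)$ and $\Phi(2\eta)\geq f_{\lambda,\Lambda}(x_2)$.

By the chain rule over windows,
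\begin{align*}
\Phi(\eta)=\frac{\eta}{\lambda}\,\E\,h(P|R_{<P})+\frac{1-\eta}{\lambda}\,\E\,h(R_1\cap P|R_{<P}).
\end{align*}
The first term equals the left side of \eqref{ea}, by the chain rule over the cells of $P$. Conditioning on all times before $P$ and using \eqref{reset} shows that the second is at least $(1-\eta)f_{m,\lambda}(x)$. This proves \eqref{ea}.

By \eqref{russo}, $\Phi'(\eta)=\E\,h(P|R_1,R_2\setminus P)/\lambda$. Expand this over the cells of $P$. A cell $B$ contributes $0$ if it lies in $R_1$, and $h(B|A,F)$ otherwise, and $(A,F)$ is independent of which case occurs. Hence, $\Phi'(\eta)=(1-x)\E\,h(B|A,F)/m$. Concavity gives $\eta\Phi'(\eta)\geq\Phi(2\eta)-\Phi(\eta)$, which proves \eqref{eb}.

For \eqref{ec}, form a set $S$ by treating the cells independently. A cell is kept whole with probability $x-\eta$. With probability $y\in[0,\eta]$, each of its atoms is kept independently with probability $1/2$. Otherwise, it is dropped. Let $\tilde\Phi(y)=\E\,h(S)/\Lambda$. We can couple $S\subseteq R_1$, so that $S\setminus B\subseteq A\cup F$. Therefore,
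\begin{align*}
\tilde\Phi'(y)=\frac1m\,\E\,h(Q|S\setminus B)\geq\frac1m\,\E\,h(Q|A,F).
\end{align*}
Finally, $\tilde\Phi(0)=f_{m,\Lambda}(x-\eta)$, and $\tilde\Phi(\eta)\leq f_{\delta,\Lambda}(x-\eta/2)$ by \eqref{sandwich}.
\end{IEEEproof}

\subsection{Choice of the Time Scales}

A sum of minima is at most the minimum of the sums. Hence, \eqref{celleq} remains true if $n$ runs over groups of databases, with $h_n$, $u_n$, $C_R(n)$ and $C_W(n)$ summed over each group. This involves no collusion, since $h_n$ is still a sum of single database quantities. We use grouping to make $M_0$ independent of $N$.

\begin{lemma}\label{limit}
Consider a sequence of schemes with $M\to\infty$ and $C_T\leq c$. Let their databases be divided into a fixed number of possibly empty groups, whose reading and writing costs converge to $D_n$ and $U_n$. For every integer $r\geq2$, there are concave nondecreasing Lipschitz functions $J$ and $E_n$ on $[0,1]$ that vanish at $0$, and a function $e\geq0$ with $\int_0^1e\leq7c/r$, such that for almost every $x$,
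\begin{align}\label{profile}
1+J'(x)-J(1)\leq\sum_n\min\big\{D_n,\ E_n(x)+(1-x)E_n'(x)-E_n(1)\big\}+e(x).
\end{align}
Along a subsequence of the schemes, and for suitable periods $k$, we have $w_k\to J(1)$ and $u_n\to E_n(1)$. Moreover,
\begin{align}\label{side}
E_n(1)\leq U_n,\qquad J(1)-J(x)\leq\sum_n\big(E_n(1)-E_n(x)\big).
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $K=r^2$. For each integer $\nu\geq2$, put $\eta=1/\nu$, and choose a scheme and scales in two steps.

\emph{1) Scales for the databases.} The $c$-Lipschitz functions on $[0,1]$ that vanish at $0$ can be divided into finitely many classes of diameter at most $\eta^2$ in the supremum norm. Color each pair $a<b$ of powers of $\nu K^K$ by the classes of $f^{h_n}_{a,b}$, for all groups $n$. By the finite Ramsey theorem, there are powers
\begin{align*}
\delta<m_0<m_1<\dots<m_{\nu^4}<\Lambda
\end{align*}
all of whose pairs have the same color. Here $\Lambda$ is bounded in terms of $\nu$, $r$, $c$ and the number of groups alone. Take a scheme of the sequence whose $M$ exceeds this bound, together with its scales. Then every $k_l=K^l\delta$, $l\in[K]$, is an available period, and $k_l/m_0\leq\eta$. This step relies on privacy, because the scales are fixed before the period is chosen.

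\emph{2) The period and the scales for the joint transcript.} Choose $l\in[K]$ and $j\in[\nu^4]$ uniformly and independently. Let $k=k_l$ and $(m,\lambda)=(m_{j-1},m_j)$. Let $\bar e(x)$ be the expectation of $e_l$ over the random sets in \eqref{env}. By Lemma~\ref{cell}, the mean of $\int_0^1\bar e$ over $(l,j)$ is at most $2c/K$. The function $z=f^{h^k}_{m,\Lambda}-f^{h^k}_{\lambda,\Lambda}$ is nonnegative by \eqref{sandwich}. Its sum over $j$ telescopes, so the mean of $\int_0^1z$ is at most $c\eta^4$. By Markov's inequality, we can fix $(l,j)$ with
\begin{align*}
\int_0^1\bar e\leq\frac{6c}{K},\qquad\int_0^1z\leq3c\eta^4.
\end{align*}
Since $z$ is $c$-Lipschitz and $z(0)=0$, we have $(\max z)^2\leq2c\int_0^1z$. Thus, $z\leq3c\eta^2$.

\emph{3) The limit.} Let $\nu\to\infty$ along a subsequence on which $f^{h^k}_{m,\Lambda}\to J$ and $f^{h_n}_{m,\Lambda}\to E_n$ uniformly. Evaluating at $1$ gives the limits of $w_k$ and $u_n$. Applying \eqref{basic} to $[\Lambda]$ given $R_1$ gives \eqref{side}.

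Fix $x\in(0,1)$ at which $J$ and all $E_n$ are differentiable. If concave functions converge to a function differentiable at $x$, then their slopes over intervals shrinking to $x$ converge to its derivative. Indeed, for any small fixed $t>0$, these slopes eventually lie between the slopes over $[x+t,x+2t]$ and $[x-2t,x-t]$.

By step 1, in \eqref{ea}--\eqref{ec} for $h_n$, every $f$ can be replaced by $f_{m,\Lambda}$ with error $O(\eta^2)$. By step 2, the same holds in \eqref{eb} for $h^k$. Dividing by $\eta$, we obtain
\begin{align*}
\limsup\frac{\E\,h_n(B|A)}{m}&\leq E_n(x)+(1-x)E_n'(x),&\liminf\frac{\E\,h^k(B|A,F)}{m}&\geq J'(x),\\
\limsup\frac{\E\,h_n(Q|A,F)}{m}&\leq\frac12E_n'(x),&\liminf\frac{\E\,h_n(B|A,F)}{m}&\geq E_n'(x).
\end{align*}
The second row and $\kappa\geq0$ give $\E\,\kappa\to0$, while the factor $4rK^K$ stays fixed. Take expectations in \eqref{celleq}, move them inside the minima, and take the lower limit. This gives \eqref{profile} with $e(x)=c/r+r\liminf\bar e(x)$. By Fatou's lemma, $\int_0^1e\leq c/r+6cr/K=7c/r$.
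\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm1}}

Suppose that \eqref{main} fails for a sequence of schemes with $M\to\infty$ and $C_T\leq c$. If $s^*$ is the minimizer in \eqref{par}, the value at $s$ is $a\ps b+(a+b)(s-s^*)^2$. Fix a finite grid in $(0,1)$ that has a point within $\sqrt{\epsilon/(2c)}$ of every point of $[0,1]$. Group the databases by the grid point nearest to their minimizer, and let $s_n$ be the grid point of group $n$. Along a subsequence, the group costs converge, and
\begin{align}\label{contra}
\sum_n\big(s_n^2D_n+(1-s_n)^2U_n\big)\leq1-\epsilon/2.
\end{align}

Apply Lemma~\ref{limit}. The function $b_n(x)=E_n(x)+(1-x)E_n'(x)-E_n(1)$ is nonnegative by concavity. For $y<1$,
\begin{align*}
\int_0^y\frac{b_n(x)}{(1-x)^2}\,dx=\frac{E_n(y)-E_n(1)}{1-y}+E_n(1)\leq U_n.
\end{align*}
With $t(x)=(1-s_n)^2/(1-x)^2$, we have $\min\{D_n,b_n\}\leq(1-t)^+D_n+tb_n$ and $\int_0^1(1-t)^+=s_n^2$. Hence,
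\begin{align*}
\int_0^1\min\{D_n,b_n(x)\}\,dx\leq s_n^2D_n+(1-s_n)^2U_n.
\end{align*}
The left side of \eqref{profile} integrates to $1$. With \eqref{contra}, this gives $1\leq1-\epsilon/2+7c/r$, which is false for large $r$. This proves \eqref{main}. The consequences follow from $\sum_nC_R(n)\ps C_W(n)\leq C_R\ps C_W\leq C_T/4$.

\subsection{Proof of Theorem~\ref{thm2}}

By step 1 of Lemma~\ref{two}, $V^\tau$ determines $\Gamma_1,\dotsc,\Gamma_\tau$, and hence $\Delta^{[1:\tau]}$. By privacy of the updates,
\begin{align*}
H(X^{[1:\tau]}|\Omega)\geq H(X_j^{[1:\tau]},\Delta^{[1:\tau]})-H(\Omega)\geq H(X_j^{[1:\tau]}|S_j^{[0]})+\tau L-H(\Omega).
\end{align*}
This compares the partial sums of the sequences that define $w_k$ and $u_j$. Since $H(\Omega)<\infty$, it gives $w_k\geq u_j+1$ for every $k$.

Suppose that \eqref{second} fails for a sequence of schemes with $M\to\infty$. Use two groups, one containing the offending database $j$ and one containing the rest, and pass to a subsequence on which their costs converge. Let $D$ be the limit of $C_R$, and $U$ the limit of $C_W-C_W(j)$, so that $D\ps U\leq1-\epsilon$. Apply Lemma~\ref{limit}, and put
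\begin{align*}
E=E_1+E_2,\quad\sigma=E(1)-J(1),\quad\varphi(x)=J(x)-xJ(1),\quad g(x)=E(x)-J(x)-x\sigma.
\end{align*}
Both $\varphi$ and $g$ vanish at $0$ and $1$. From $w_k\geq u_j+1$ and \eqref{side}, we have $\sigma\leq U-1$ and $g(x)\leq(1-x)\sigma$. Bounding each minimum in \eqref{profile} by its first entry, and then by its second, gives
\begin{align}
\varphi(x)&\leq x(D-1)+7c/r,\label{phi}\\
1&\leq(\varphi-x\varphi')+\big(g+(1-x)g'\big)+e.\label{sum}
\end{align}

Fix $s\in(0,1)$. Let $\omega(x)=(1-s)^2/(1-x)^2$ for $x\leq s$, and $\omega(x)=s^2/x^2$ for $x\geq s$. Then $0\leq\omega\leq1$ and $\int_0^1\omega=2s(1-s)$. The function $x^2\omega$ is nondecreasing from $0$ to $s^2$, and $\int_0^1(x^2\omega)'/x=1-(1-s)^2\leq1$. The function $(1-x)^2\omega$ is nonincreasing from $(1-s)^2$ to $0$. Integration by parts and \eqref{phi} yield
\begin{align*}
\int_0^1\omega\,(\varphi-x\varphi')&=\int_0^1\frac{\varphi}{x}\,(x^2\omega)'\leq s^2(D-1)+\frac{7c}{r},\\
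\int_0^1\omega\,\big(g+(1-x)g'\big)&=-\int_0^1\frac{g}{1-x}\,\big((1-x)^2\omega\big)'\leq(1-s)^2(U-1).
\end{align*}
Multiplying \eqref{sum} by $\omega$ and integrating, we get $1\leq s^2D+(1-s)^2U+14c/r$. As $r$ and $s$ are arbitrary, $D\ps U\geq1$, a contradiction.

Finally, \eqref{second} excludes $N=1$. Taking the $j$ with the largest writing cost gives $\frac1{C_R}+\frac{N}{(N-1)C_W}\leq\frac1{1-\epsilon}$. The bound on $C_T$ follows from the Cauchy--Schwarz inequality.

\subsection{Proofs of the Corollaries}

In Corollary~\ref{cor1}, the storage constraints and the absence of a key give $H(\Omega)<\infty$. The lower bound then follows from Theorem~\ref{thm2} with $c=6$. For the upper bound, let $a=\lfloor1/\max_n\mu(n)\rfloor\geq1$. By \cite[Theorem~1]{hetero}, one can achieve a convex combination of two costs, each at most $4b/(b-a-2)$ with $b\in\{\lfloor ap\rfloor,\lceil ap\rceil\}$. The queries of that scheme do not grow with $L$, so counting them changes nothing as $L\to\infty$. Since $b\geq a(p-1)$, we have $(a+2)/b\leq3/(p-1)$, and the cost is at most $4(p-1)/(p-4)$.

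For Corollary~\ref{cor2}, let $M'=M_0(\epsilon/2,c+1)$ and $\mu_0=\epsilon/(16M')$. For $M\geq M'$, let $b=\lfloor M/M'\rfloor\geq M/(2M')$. Form $M'$ large submodels, each made of $b$ original ones. A new user accesses a large submodel by running $b$ original sessions, and leaves the memory, padded to a fixed length, in the databases for the next new user. For Theorem~\ref{thm1}, it is left in one database under a fresh one-time pad added to the key. For Theorem~\ref{thm2}, it is left as two additive shares in two databases, after adding an idle database if $N=1$. The initial memory is placed in the same way. Privacy is preserved, and the costs rise by at most $4\mu_0M/b\leq\epsilon/2$ in total. Applying the theorems to the new scheme, and using that $\ps$ is $1$-Lipschitz, proves the first claim. For the second, the users simulate the small databases in their memory.

\section{Proposed Scheme With a Shared Key}

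We prove Theorem~\ref{thm3}. The scheme appends new versions and rebuilds periodically, as in \cite{go}. Its use of shifts along hidden directions of a high dimensional grid is suggested by the induced matchings of \cite{fischer}. We first show that one database can approach $(C_R,C_W)=\big(\frac{a+b}{b},\frac{a+b}{a}\big)$ for any positive integers $a$ and $b$.

Time is divided into epochs of $T$ sessions. An epoch starts with one record for each submodel, and each session appends one record. The last user of the epoch also reads all $M$ submodels and uploads them as the first records of the next epoch. The old records are then deleted. Thus, an epoch has $T+M$ reads and $T+M$ uploads of records. A table gives the position of the newest record of each submodel. Every user downloads this table and uploads its new version under a fresh one-time pad from the key.

\emph{Storage:} Let $d=ab(T+M)^2$, $\mathcal{Y}=\Fq^d\times\Fq^{b\times a}$ and $L=ab|\mathcal{Y}|$. For each epoch, the key provides independent uniform matrices $K_1,\dotsc,K_d\in\Fq^{b\times a}$. They define the linear map
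\begin{align}
\mathsf{K}(y)=\sum_{l=1}^dy_lK_l+Y,\qquad y=(y_1,\dotsc,y_d,Y)\in\mathcal{Y}.
\end{align}
We view a submodel as $b$ functions $g_1,\dotsc,g_b:\mathcal{Y}\to\Fq^a$. Its record consists of $b$ stripes, and stripe $j$ is the function
\begin{align}
y\mapsto\big(g_j(y),\ \mathsf{K}(y)g_j(y)\big)\in\Fq^{a+b},
\end{align}
plus a fresh one-time pad from the key.

\emph{Reading phase:} The user does the following for each $i\in[a]$. For every stored stripe $\sigma$, it defines a matrix $H_\sigma\in\Fq^{b\times a}$. If $\sigma$ is stripe $j$ of the required record, then $H_\sigma$ has a one in position $(j,i)$ and zeros elsewhere. Otherwise, $H_\sigma=0$. The user takes the next unused $l\in[d]$ and sends $v_\sigma=(\mathbf{e}_l,H_\sigma-K_l)\in\mathcal{Y}$, where $\mathbf{e}_l$ is the $l$th unit vector. Thus, $\mathsf{K}(v_\sigma)=H_\sigma$. An epoch uses at most $d$ such vectors. For every $y\in\mathcal{Y}$, the database returns the sum over $\sigma$ of stripe $\sigma$ evaluated at $y+v_\sigma$.

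The user subtracts the pads and obtains $(\alpha(y),\beta(y))\in\Fq^a\times\Fq^b$. If $g_\sigma$ is the function encoded in stripe $\sigma$, then
\begin{align}
\beta(y)-\mathsf{K}(y)\alpha(y)=\sum_\sigma\big(\mathsf{K}(y+v_\sigma)-\mathsf{K}(y)\big)g_\sigma(y+v_\sigma)=\sum_\sigma H_\sigma g_\sigma(y+v_\sigma).
\end{align}
Entry $j$ of this vector is coordinate $i$ of the required function $g_j$, at a known shift of $y$. As $y$ and $i$ vary, the user recovers the whole submodel. The download is $a(a+b)|\mathcal{Y}|=\frac{a+b}{b}L$ symbols.

\emph{Writing phase:} The user appends the record of the updated submodel, which has $b(a+b)|\mathcal{Y}|=\frac{a+b}{a}L$ symbols.

Apart from the predetermined unit vectors, every item that the database receives is masked by its own pad or its own matrix $K_l$. The matrices $K_l$ appear elsewhere only under independent pads. Hence, the view of the database is independent of the indices, the updates and the model. As $T\to\infty$, the factor $(T+M)/T$ tends to $1$. The queries and the table have size polynomial in $T$, while $L$ grows exponentially. The costs therefore tend to $\big(\frac{a+b}{b},\frac{a+b}{a}\big)$.

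For $N$ databases, let database $n$ run this scheme, with an independent key, on a fraction of every submodel. Take this fraction rational and close to $(D_n\ps U_n)/\sum_jD_j\ps U_j$, which is at most $D_n\ps U_n$. Databases with $D_n\ps U_n=0$ stay idle. For the others, take $\frac{a}{a+b}$ close to $\frac{D_n}{D_n+U_n}$, and use parallel copies to match the lengths. The costs of database $n$ are then at most $D_n+\epsilon$ and $U_n+\epsilon$, which proves Theorem~\ref{thm3}.

\end{document}
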